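# The exact resolution limit of certified spectral inversion for resampled high-dimensional ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the population spectrum can be recovered from a resampled Gaussian ensemble whose dimension is proportional to its size $N$. Song et al. bound the recovery error above a resolution scale that is fixed by hand, using a modulus that is not explicit. We show that near any population law $H$ the best possible Wasserstein error is $(\Gamma(H)+o(1))/\log N$, and we identify the constant. First, $\Gamma(H)$ is a harmonic-measure functional of an explicit plane region determined by $H$ and the fraction of surviving particles. When the prior bounds on the spectrum do not cut this region, $\Gamma(H)$ is $\pi^2/8$ times its mean conformal radius. Second, one estimator attains the constant for all $H$ simultaneously and reports a valid error budget of that size. Third, every estimator misses any smaller budget with probability tending to one at some spectrum near $H$. The lower bound continues the law of the data to complex values of one population eigenvalue. The results hold at every aspect ratio and include ordinary covariance spectrum estimation as the case without resampling.

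## 1 Introduction

Two population spectra can stay far apart, compared with the sampling noise, and still generate ensembles that no test distinguishes. This limits any repair of resampling-induced spectral distortion.

Song et al. [1] study such a repair in the regime $d/N\to c$. They invert the forward law of [2] over the class of laws on an interval $[a,b]$, and they prove a bound of the form
$$W_1(\widehat H_N,H_0)\le\max\{\theta,\mathcal B_N\}.$$
The resolution scale $\theta$ is fixed in advance, and $\mathcal B_N$ involves a condition number shown to be positive by compactness. This leaves open how small the right-hand side can be made, and whether a budget of the optimal size can be certified from the data.

We answer both questions with the exact constant. Let $p_s$ be the limiting fraction of particles that survive resampling, put $\gamma=c/p_s$, and define the *hidden region*
$$\Omega_H=\{z\in\mathbb C:J_H(z)>1\},\qquad J_H(z)=\gamma\int\frac{t^2}{|z-t|^2}\,H(dt).\tag{1}$$
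Outside this region the data determine the Stieltjes transform of the spectrum to accuracy about $1/N$. Inside it they give no more, to leading order, than analytic continuation does. If $\Omega_H\cap\mathbb R\subset[a,b]$, the optimal error near $H$ is asymptotically
$$\frac{\pi^2}{8\log N}\int\operatorname{crad}(\Omega_H,x)\,H(dx),$$
where $\operatorname{crad}$ is the conformal radius. Near the identity covariance this equals $\pi^2\sqrt{c/p_s}/(8\log N)$.

### 1.1 Prior work and the remaining gap

*Spectrum estimation.* El Karoui [6] and Ledoit and Wolf [7] invert the Marchenko–Pastur equation consistently. Our feasible set uses El Karoui's residual, which is linear in the unknown law. Kong and Valiant [8] estimate moments, and optimizing their bound gives an error of order $\log\log N/\log N$ in the proportional regime. Tarrago [9] proves stability estimates for free deconvolution, and Chhaibi et al. [10] give a Cramér–Rao bound for a fixed number of atoms. Recent work on spectra of quantum states [11, 12] concerns sample complexity in a different observation model. We know of no earlier determination of the minimax constant, with or without resampling.

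*Lower bounds.* Priors with matching moments are a standard device [13], and Cai and Low [14] used them to obtain a sharp constant in a Gaussian sequence model. The undetectability of a subcritical spike in a white background is studied in [15, 16]. We borrow the truncated expansion of the spiked Wishart likelihood ratio from [17]. Here the background is arbitrary and has unknown eigenvectors. The new step is a complex rank-one perturbation that moves one eigenvalue to any point of $\Omega_H$ while keeping all the others real.

*Continuation and approximation.* The boundary of $\Omega_H$ is the curve that parametrizes the limiting sample density [4]; see [5] for the additive analogue. Harmonic measure is the classical description of the accuracy lost in analytic continuation [18]. The factor $\pi/2$ in our constant comes from the Favard–Krein approximation of a step function [19].

There are three contributions.

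1. **An explicit resolution length.** It replaces the free parameter $\theta$, varies along the spectrum, and depends on the weights and the scheme only through $p_s$.
2. **An optimal certified budget.** A data-dependent radius covers the true spectrum uniformly over the class and adapts to $\Gamma(H)/\log N$.
3. **A matching strong converse.** The constant cannot be lowered, even with access to all resampled particles, weights and counts.

Section 2 defines the model and the constant. Section 3 gives the estimator, Section 4 the lower bound, and Section 5 the limitations. All proofs are in the supplementary material that follows the references.

## 2 The observation model and the hidden region

### 2.1 Notation

**Classes and metrics.** Fix $I=[a,b]$ with $0<a<b$. Let $\mathcal H$ be the set of probability laws on $I$, and $\mathcal S_d$ the set of real symmetric $d\times d$ matrices with spectrum in $I$. The empirical spectral law of $\Sigma$ is $\mu_\Sigma$. A law $G$ has distribution function $F_G$ and Stieltjes transform $m_G(z)=\int(t-z)^{-1}G(dt)$. We use $W_1(G,G')=\int|F_G-F_{G'}|$.

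**Conventions.** We write $L=\log N$. The positive constants $C$ and $\kappa$ do not depend on $N$ and may change from line to line. A plane set is *symmetric* if it is invariant under complex conjugation.

### 2.2 Assumptions and the resampling environment

We work in the exogenous Gaussian model of [1].

**(E1)** The $N$ particles are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\in\mathcal S_d$ and $d/N\to c\in(0,\infty)$.

**(E2)** The weights and offspring counts are independent of the particles, and their law does not depend on $\Sigma$.

**(E3)** The number $n$ of particles with a positive count satisfies $n/N\to p_s\in(0,1]$ in probability.

For multinomial and residual resampling, (E3) follows from the count laws in [1, Theorem 1]. An *estimator* is any function, possibly randomized, of the weights, the counts and the resampled ensemble.

Given the weights and counts, the data amount to a $d\times n$ matrix $X$ with independent $\mathcal N(0,\Sigma)$ columns. We therefore write the proofs for an arbitrary deterministic sequence $n$ with $d/n\to\gamma=c/p_s$. Our priors do not depend on $n$, so conditioning transfers Theorems 1 and 3 to random $n$.

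### 2.3 The resolution length

Let $U\subset\mathbb C$ be bounded, open and symmetric. Let $u_U(z)$ be the probability that planar Brownian motion started at $z$ leaves $U$ before it hits $I$. This function is harmonic on $U\setminus I$. Define
$$r_U(x)=\lim_{y\downarrow0}\frac{y}{u_U(x+iy)},\qquad x\in U\cap I.$$
The *resolution length* of $H$ is $r_H=r_{\Omega_H}$, and the constant of this paper is
$$\boxed{\ \Gamma(H)=\frac\pi2\int r_H(x)\,H(dx).\ }\tag{2}$$
We also write $E_H=\overline{\Omega_H}\cup I$.

**Lemma 1 (Geometry of the hidden region).**

(i) *The set $\Omega_H$ is open, symmetric and contained in $\{|z|<b(1+\sqrt\gamma)\}$, and $H(\Omega_H)=1$. Its components are simply connected, and it is connected if it contains $I$. For compact $E$, the condition $E\subset\Omega_H$ is weakly open in $H$.*

(ii) *The limit $r_U$ exists, is nondecreasing in $U$, and is at most $\sup_U|\operatorname{Im}z|$. If $I\subset U$, then $|\operatorname{Im}z|/u_U(z)$ extends continuously to $I$ with values $r_U$, and $u_U(z)\le C\operatorname{dist}(z,I)^{1/2}$.*

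(iii) *Let $U_l\supset I$ be bounded, open and symmetric, and suppose every compact subset of $\Omega_H$ lies in $U_l$ for large $l$. Then $\liminf_l\int r_{U_l}\,dH\ge\int r_H\,dH$. If $U_l$ is the $1/l$-neighborhood of $E_H$, the integrals converge to $\int r_H\,dH$.*

**Proposition 1 (Closed-form reference values).** *The constant $\Gamma(H)$ is nondecreasing in $\gamma$. Moreover:*

1. **Conformal radius.** *If $\Omega_H\cap\mathbb R\subset I$, then $\Gamma(H)=\frac{\pi^2}{8}\int\operatorname{crad}(\Omega_H,x)\,H(dx)$, where the radius is that of the component containing $x$.*
2. **Scalar covariance.** *Let $\tau>a$ and $\tau(1+\sqrt\gamma)\le b$, and put $v=\min\{1,(\tau-a)/(\tau\sqrt\gamma)\}$. Then*
$$\Gamma(\delta_\tau)=\frac{\pi^2}{8}\,\tau\sqrt\gamma\;\frac{2\sqrt v}{1+v}.$$
3. **Severe degeneracy.** *As $\gamma\to\infty$, uniformly in $H$,*
$$\Gamma(H)=\Bigl(\frac\pi4\log\gamma+O(1)\Bigr)\int\sqrt{(x-a)(b-x)}\,H(dx).$$

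*Proof.* See Section S-A for both statements.

## 3 Inversion and certification

### 3.1 The feasible set

Discard duplicate particles and set $\widehat m(z)=n^{-1}\operatorname{tr}(X^\top X/n-z)^{-1}$. The residual of a candidate $G\in\mathcal H$ is
$$\mathcal R_G(z)=1+z\widehat m(z)-\frac dn\int\frac{t\,\widehat m(z)}{1+t\,\widehat m(z)}\,G(dt).$$
With $\mathcal Z_N=\{z:|z|\le L,\ \operatorname{Im}z\ge1/L\}$, define
$$\mathcal C_N=\Bigl\{G\in\mathcal H:\ \sup_{z\in\mathcal Z_N}|\mathcal R_G(z)|\le N^{-1}e^{\sqrt L}\Bigr\}.$$

**Lemma 2 (What the data determine).**

(i) *For large $N$ and every $\Sigma\in\mathcal S_d$, we have $\mathbb P_\Sigma(\mu_\Sigma\in\mathcal C_N)\ge1-1/N$.*

(ii) *Let $H_N=\mu_{\Sigma_N}\Rightarrow H$. Along any sequence of samples with $H_N\in\mathcal C_N$, and for any $G_N\in\mathcal C_N$,*
$$|m_{G_N}-m_{H_N}|\le N^{-1+o(1)}\quad\text{uniformly on compact subsets of }\{\operatorname{Im}z>0,\ J_H(z)<1\}.\tag{3}$$

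*Proof.* See Section S-B.

### 3.2 The estimator and its budget

**Proposition 2 (Sharp recovery from outside the hidden region).** *Let $H_N\Rightarrow H$ in $\mathcal H$, and let $\varepsilon>0$. There are laws $\widetilde H_N\in\mathcal H$ such that every sequence $G_N\in\mathcal H$ satisfying (3) obeys*
$$\limsup_N\ L\,W_1(G_N,\widetilde H_N)\le\Gamma(H)+\varepsilon.$$

*Proof.* See Section S-C.

Let $\widehat H_N\in\mathcal H$ and $\widehat{\mathcal B}_N$ be the center and radius of a smallest $W_1$-ball containing $\mathcal C_N$. If $\mathcal C_N$ is empty, use any center and the radius $b-a$. The construction involves no resolution parameter and no knowledge of $H$.

**Theorem 1 (Certified budget).** *Under (E1)–(E3),*
$$\inf_{\Sigma\in\mathcal S_d}\mathbb P_\Sigma\bigl(W_1(\widehat H_N,\mu_\Sigma)\le\widehat{\mathcal B}_N\bigr)\to1.$$
*If $\mu_{\Sigma_N}\Rightarrow H$, then for every $\varepsilon>0$,*
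$$\mathbb P_{\Sigma_N}\Bigl(\widehat{\mathcal B}_N\le\frac{\Gamma(H)+\varepsilon}{\log N}\Bigr)\to1.$$

*Proof.* See Section S-C.

## 4 The lower bound

### 4.1 One eigenvalue in a general background

A *test* is a measurable function $\phi(X)$ with $|\phi|\le1$ and $\phi(OX)=\phi(X)$ for every orthogonal $O$. Its expectation depends only on the list of eigenvalues of $\Sigma$. We denote it by $\Psi_\phi(\cdot)$.

Fix $\eta\in(0,1)$ and an integer $M$. An *$(\eta,M)$-background* is a list $\Lambda$ of $d-1$ points of $I$ with the following structure.

- **(B1)** It contains an equally spaced grid of $\lceil\sqrt N\rceil$ points from $a$ to $b$.
- **(B2)** Its other entries are nodes $t_1<\dots<t_m$, with $m\le L^2$ and gaps at least $L^{-3}$. Node $t_j$ is repeated $d_j-1$ times, where $d_j\ge dL^{-2}$.
- **(B3)** There are $M$ nodes, called reservoirs, with $d_j\ge\eta d/M$. Every point of $I$ lies within $(b-a)/M$ of a reservoir.

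**Theorem 2 (Continuation in one eigenvalue).** *Let $M\ge M_0(\eta,\gamma,a,b)$. Let $\Lambda_N$ be $(\eta,M)$-backgrounds whose empirical laws converge to $H'$. Let $U\supset I$ be open with $\overline U\subset\Omega_{H'}$. For large $N$ and every test $\phi$, there is a holomorphic function $\Phi$ on $U$ with*
$$\sup_U|\Phi|\le C,\qquad\sup_{x\in I}|\Psi_\phi(\Lambda_N,x)-\Phi(x)|\le e^{-\kappa\sqrt N}.$$
*The constants depend only on $U,H',\eta,M,\gamma,a,b$.*

*Proof.* See Sections S-D and S-E.

Thus every test responds to a single population eigenvalue essentially as a bounded analytic function on the hidden region. Rapidly alternating perturbations of the spectrum almost annihilate such functions, which leads to the converse.

### 4.2 No smaller budget is attainable

**Theorem 3 (Strong converse).** *Under (E1)–(E3), for every $H\in\mathcal H$ and $\varepsilon>0$,*
$$\sup_{\widehat H}\ \inf_{\substack{\Sigma\in\mathcal S_d\\W_1(\mu_\Sigma,H)\le\varepsilon}}\mathbb P_\Sigma\Bigl(W_1(\widehat H,\mu_\Sigma)\le\frac{\Gamma(H)-\varepsilon}{\log N}\Bigr)\to0,$$
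*where the supremum is over all estimators.*

*Proof.* See Section S-F.

**Corollary 1 (Exact minimax risk).** *Let $n$ be deterministic with $d/n\to\gamma$. For $\mathcal U\subset\mathcal H$ put*
$$R_N(\mathcal U)=\inf_{\widehat H}\ \sup_{\mu_\Sigma\in\mathcal U}\mathbb E_\Sigma W_1(\widehat H,\mu_\Sigma).$$
*Then*
$$(\log N)\,R_N(\mathcal H)\to\sup_{H\in\mathcal H}\Gamma(H).$$
*If $\mathcal U_\varepsilon$ is the $W_1$-ball of radius $\varepsilon$ about $H$, the upper and lower limits of $(\log N)R_N(\mathcal U_\varepsilon)$ both tend to $\Gamma(H)$ as $\varepsilon\downarrow0$.*

*Proof.* See Section S-F.

**Remark 1 (Consequence for the budget of [1]).** The estimator of [1] is a function of our data. Suppose a version of its budget is valid uniformly near $H_0$ with probability bounded away from zero. By Theorem 3, its worst-case size there is at least $(\Gamma(H_0)-o(1))/\log N$. In particular, the polynomial decay observed in [1] at one two-atom spectrum cannot hold uniformly on any neighborhood of that spectrum.

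**Remark 2 (The price of resampling).** Schemes are ranked by $p_s$ alone. With equal weights, multinomial resampling has $p_s=1-e^{-1}$. When $v=1$ in Proposition 1(2), it therefore multiplies the optimal error by exactly $(1-e^{-1})^{-1/2}\approx1.26$. The formula in Proposition 1(2) is smooth at $\gamma=1$, where the distortion law acquires its zero atom.

## 5 Limitations and conclusion

### 5.1 Boundaries of applicability

1. **Model.** Both bounds use Gaussian particles and exogenous weights.
2. **Available data.** The estimator uses the distinct surviving particles. If only the weights and the spectrum of the resampled covariance are retained, Theorem 3 still applies, but we do not show that its constant is attainable.
3. **Uniformity.** The converse concerns neighborhoods. It does not exclude faster convergence at a particular spectrum.
4. **Finite ensembles.** The statements are asymptotic in $\log N$. We make no claim about the cost of computing the smallest ball or about accuracy at moderate $N$.

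Within this model, the resolution scale of spectral inversion is determined by the problem. It is $\pi r_H(x)/(2\log N)$ at the spectral location $x$. Its average under $H$ is the leading term both of the smallest attainable error and of the smallest certifiable budget.

# Supplementary material: detailed proofs

Besides textbook complex analysis and concentration inequalities, we use four published results.

- **(F1) Uniqueness [3].** For $\operatorname{Im}z>0$, the equation $1+zm=\gamma\int tm(1+tm)^{-1}H(dt)$ has exactly one solution with $\operatorname{Im}m>0$.
- **(F2) Step approximation [19].** There is an entire function $\Theta_*$ of exponential type $1$, real on $\mathbb R$, with $\int_{\mathbb R}|\Theta_*-\mathbf 1_{[0,\infty)}|=\pi/2$.
- **(F3) Two constants [20].** Let $g$ be holomorphic on a bounded domain with $|g|\le A$, and let $|g|\le\epsilon\le A$ on a nondegenerate segment in the domain. On each compact subset, $|g|\le\epsilon^\kappa A^{1-\kappa}$, where $\kappa>0$ depends only on the three sets.
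- **(F4) Haar concentration [21].** For $q\ge3$, a function $f$ on $SO(q)$ that is $1$-Lipschitz in Frobenius norm satisfies $\mathbb P(f\ge\mathbb Ef+s)\le e^{-c_0qs^2}$, with $c_0>0$ universal.

## S-A. Proofs of Lemma 1 and Proposition 1

### Lemma 1

*(i)* The function $J_H(z)$ is jointly lower semicontinuous in $(z,H)$, which gives both openness claims. If $J_H(z)>1$, then $|z-t|<t\sqrt\gamma$ for some $t\in I$, which gives the bound on $|z|$. For $H$-almost every $x$, the differentiation theorem for measures gives $\liminf_{s\downarrow0}H([x-s,x+s])/s>0$. At such points $J_H(x)=\infty$.

The value $J_H(x+iy)$ is even in $y$ and strictly decreasing in $|y|$. Each component of $\Omega_H$ therefore retracts vertically onto an interval of $\Omega_H\cap\mathbb R$. It is thus simply connected and has exactly two real boundary points. Since $J_H$ decreases along the real axis away from $I$, there is only one component when $I\subset\Omega_H$.

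*(ii)* Write $z=\frac{a+b}2+\frac{b-a}2\cos(\vartheta+is)$ with $s>0$. Near a point of $U\cap I$, the function $u_U$ is positive and harmonic in $(\vartheta,s)$, and it vanishes at $s=0$. By reflection and Hopf's lemma, $u_U/s$ extends to a positive continuous function, even in $\vartheta$. Also
$$|\operatorname{Im}z|=\tfrac{b-a}2|\sin\vartheta|\sinh s,\qquad\operatorname{dist}(z,I)\ge\kappa s^2.$$
This proves existence, continuity and the square-root bound. It also shows that $r_U$ vanishes at any endpoint of $I$ lying in $U$.

Enlarging $U$ decreases $u_U$, so it increases $r_U$. Finally, let $Y=\sup_U|\operatorname{Im}z|$. The motion started at $x+iy$ reaches height $Y$ before the real axis with probability $y/Y$. Hence $r_U\le Y$.

*(iii)* Start the motion in $\Omega_H\setminus I$. Points are polar, so it leaves $\Omega_H$ at a nonreal point almost surely.

If it hits $I$ first, its path up to that time is a compact subset of $\Omega_H$ and lies in $U_l$ for large $l$. Hence $\limsup_lu_{U_l}\le u_{\Omega_H}$.

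If it leaves $\Omega_H$ first, then $J_H=1$ at the exit point. The open vertical ray from that point away from the axis has $J_H<1$ and avoids $E_H$. Planar Brownian motion meets this ray immediately. So for the neighborhoods of $E_H$ we also have $\liminf_lu_{U_l}\ge u_{\Omega_H}$.

For $x\in(a,b)\cap U$ and small $s$, odd reflection gives
$$\frac1{r_U(x)}=\frac2{\pi s}\int_0^\pi u_U(x+se^{i\vartheta})\sin\vartheta\,d\vartheta.$$
Both assertions now follow from $H(\Omega_H)=1$, Fatou's lemma and bounded convergence. $\square$

### Proposition 1

The region $\Omega_H$ grows with $\gamma$, which gives monotonicity.

(1) Let $\varphi$ map the component containing $x$ conformally onto the unit disc, with $\varphi(x)=0$ and $\varphi'(x)=1/\operatorname{crad}(\Omega_H,x)$. By symmetry it sends the real points to $(-1,1)$. Hence $u_{\Omega_H}=\frac4\pi|\operatorname{Im}\operatorname{artanh}\varphi|$, and $r_H(x)=\frac\pi4\operatorname{crad}(\Omega_H,x)$.

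(2) In the coordinate $\zeta=(z-\tau)/(\tau\sqrt\gamma)$, the set $\Omega_H\setminus I$ is the unit disc slit along $[-v,1]$. The case $v=1$ is (1). For $v<1$, the map $\varphi=\sqrt{(\zeta+v)/(1+v\zeta)}$ sends the slit disc onto the upper half-disc, so $u_{\Omega_H}=\frac4\pi\operatorname{Im}\operatorname{artanh}\varphi$. The $\zeta$-derivative of $\operatorname{artanh}\varphi$ at $0$, taken from above, is $(1+v)/(2\sqrt v)$.

(3) For the ellipse $\{s<\varrho\}$ in the coordinates of the preceding proof, $u_U=s/\varrho$ and $r_U(x)=\varrho\sqrt{(x-a)(b-x)}$. The region $\Omega_H$ lies between the discs about $0$ of radii $a\sqrt\gamma-b$ and $b\sqrt\gamma+b$. It therefore lies between two such ellipses with $\varrho=\frac12\log\gamma+O(1)$. $\square$

## S-B. Proof of Lemma 2 (what the data determine)

*(i)* Write $\widetilde O$ for bounds that hold up to a power of $L$, uniformly in $z\in\mathcal Z_N$ and $\Sigma$. We have $X^\top X=\sum_{j\le d}\lambda_jg_jg_j^\top$, where the $\lambda_j$ are the eigenvalues of $\Sigma$ and the $g_j$ are independent standard Gaussian vectors in $\mathbb R^n$. Let $R=(X^\top X/n-z)^{-1}$, and let $R_j$ be the same resolvent with the $j$th term omitted.

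The gradient of $\widehat m(z)$ in the Gaussian entries has norm at most
$$2n^{-2}\sqrt b\,\|XR^2\|_F\le\frac{2\sqrt b}{n}\sup_{\lambda\ge0}\frac{\sqrt\lambda}{|\lambda-z|^2}=\widetilde O(1/N).$$
Hence $\operatorname{Var}\widehat m=\widetilde O(N^{-2})$. Gaussian concentration on a $1/N$-net of $\mathcal Z_N$ gives $\sup_{\mathcal Z_N}|\widehat m-\mathbb E\widehat m|=\widetilde O(1/N)$ with probability at least $1-1/N$.

Put $q_j=g_j^\top R_jg_j/n$ and $\varphi_j(q)=\lambda_jq/(1+\lambda_jq)$. The Sherman–Morrison formula gives
$$1+z\widehat m=\frac1n\sum_j\varphi_j(q_j).$$
The half-plane $\{q:\operatorname{Im}(zq)\ge0\}$ contains $q_j$, $\widehat m$ and $\mathbb E\widehat m$. On it $|1+\lambda_jq|\ge\operatorname{Im}z/|z|$, so $\varphi_j'$ and $\varphi_j''$ are $\widetilde O(1)$.

The bounds $|\operatorname{tr}R-\operatorname{tr}R_j|\le1/\operatorname{Im}z$ and $\operatorname{Var}(q_j\mid R_j)\le2/(n(\operatorname{Im}z)^2)$ give
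$$\mathbb Eq_j-\mathbb E\widehat m=\widetilde O(1/N),\qquad\mathbb E|q_j-\mathbb E\widehat m|^2=\widetilde O(1/N).$$
Taylor's formula then yields $1+z\mathbb E\widehat m=n^{-1}\sum_j\varphi_j(\mathbb E\widehat m)+\widetilde O(1/N)$. On the concentration event we may replace $\mathbb E\widehat m$ by $\widehat m$, so $\mathcal R_{\mu_\Sigma}=\widetilde O(1/N)$. This is eventually below $N^{-1}e^{\sqrt L}$.

*(ii)* The functions $\widehat m$ form a normal family on the upper half-plane. Every limit solves the equation in (F1) and has nonnegative imaginary part. No constant solves that equation for all $z$, so the imaginary part is positive. By (F1), $\widehat\omega=-1/\widehat m$ converges locally uniformly to the unique upper-half-plane solution $\omega(z)$ of
$$z=Z(\omega):=\omega+\gamma\int\frac{\omega t}{\omega-t}\,H(dt).$$
Since $\operatorname{Im}Z(\omega)=(1-J_H(\omega))\operatorname{Im}\omega$, the range of $\omega(\cdot)$ is the set in (3). By Rouché's theorem, each compact subset of this range lies in $\widehat\omega(\mathcal Z_N)$ for large $N$. Finally,
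$$\mathcal R_{H_N}(z)-\mathcal R_{G_N}(z)=\frac dn\,\widehat\omega(z)\,(m_{G_N}-m_{H_N})(\widehat\omega(z)),$$
and the left side has modulus at most $2N^{-1}e^{\sqrt L}$ on $\mathcal Z_N$. $\square$

## S-C. Proofs of Proposition 2 and Theorem 1

### Proposition 2

We prove the bound with $C\varepsilon$ in place of $\varepsilon\in(0,1)$, where $C$ depends only on $b$ and $\gamma$. By Lemma 1(iii), choose a neighborhood $U$ of $E_H$ with $\int r_U\,dH\le\int r_H\,dH+\varepsilon$. Put
$$u=u_U,\qquad\rho=r_U+\varepsilon,\qquad s_N=m_{G_N}-m_{H_N},\qquad y=\operatorname{Im}z.$$
We always have $|s_N(z)|\le2/\operatorname{dist}(z,I)$. Condition (3) also implies $G_N\Rightarrow H$.

*Step 1 (continuation).* By symmetry, (3) holds near every nonreal point outside $E_H$. Around a real point outside $E_H$, take a closed disc that avoids $E_H$. There $s_N$ is bounded, and it is at most $N^{-1+o(1)}$ on the boundary circle outside two arbitrarily short arcs. The Poisson inequality for $\log|s_N|$ gives the same estimate on the disc of half the radius.

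Consequently $|s_N|\le e^{-L'}$ on $\partial U$, for some $L'\le L$ with $L'/L\to1$. We claim that
$$|s_N(z)|\le CL^2|y|^{-1}e^{-L'u(z)},\qquad z\in U\setminus\mathbb R.\tag{S1}$$
Within distance $L^{-2}$ of $I$, Lemma 1(ii) gives $u\le C/L$, so the trivial bound suffices. On the rest of $U$, the subharmonic function $\log|s_N|+L'u$ has boundary values at most $\log(CL^2)$. The maximum principle proves the claim.

*Step 2 (the kernel).* There is an entire function $\Theta$, real on $\mathbb R$, with $|\Theta(z)|\le Ce^{|\operatorname{Im}z|}$, such that the error $e_\Theta=\Theta-\mathbf 1_{[0,\infty)}$ decays faster than any power on $\mathbb R$ and $\|e_\Theta\|_1\le\pi/2+\varepsilon$.

To construct it, take real Schwartz functions $\psi_0,\psi_1$ with Fourier support in $[-1,1]$, with $\int\psi_0=1$ and $\psi_1(0)=1$. Let $\Theta_0(v)=\int_{-\infty}^v\psi_0$. With $\Theta_*$ from (F2), the difference $\Theta_*-\Theta_0$ is integrable and of type $1$, hence bounded on $\mathbb R$. The function
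$$\Theta_0(v)+(\Theta_*-\Theta_0)(v)\,\psi_1(\delta v)$$
has type at most $1+\delta$, and its $L^1$ error tends to $\pi/2$ as $\delta\to0$. Take $\delta$ small and rescale the variable by $1+\delta$.

For $G\in\mathcal H$ and $x\in I$, define
$$\widetilde F_G(x)=\int\Theta\Bigl(\frac{L(x-t)}{\rho(x)}\Bigr)G(dt).$$
The function $\rho$ is continuous and positive on $I$. Substituting $x=t+v/L$ and using dominated convergence, we obtain uniformly in $t\in I$
$$L\int_I\Bigl|e_\Theta\Bigl(\frac{L(x-t)}{\rho(x)}\Bigr)\Bigr|\,dx\le\rho(t)\|e_\Theta\|_1+o(1).$$
Therefore
$$L\,\|\widetilde F_{G_N}-F_{G_N}\|_{L^1(I)}\le\Bigl(\frac\pi2+\varepsilon\Bigr)\int\rho\,dH+o(1).\tag{S2}$$

*Step 3 (the smoothed functions agree).* By Lemma 1(ii), there are $\delta,\kappa>0$ such that for large $N$ and every $x\in I$, the square $\{|\operatorname{Re}z-x|\le\delta,\ |y|\le\delta\}$ lies in $U$, and on it
$$L'u(z)\ge L|y|/\rho(x)+\kappa L|y|.\tag{S3}$$

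Let $\chi$ be a smooth cutoff supported in $[-\delta,\delta]$ and equal to $1$ on $[-\delta/2,\delta/2]$. Put $A_1(z)=\Theta(L(x-z)/\rho(x))$ and $A_2=1$. For $t\in I$,
$$A_1(t)=f_1(t)A_1(t)+f_2(t)A_2+O(L^{-2}),$$
where $f_1(t)=\chi(t-x)$ and $f_2(t)=(1-\chi(t-x))\mathbf 1_{\{t<x\}}$. Cut $f_2$ off smoothly within distance $\delta$ outside $I$. Both functions are then bounded in $C^5$, uniformly in $x$.

The almost analytic extensions $\tilde f_j(t+iy)=\chi(y)\sum_{l\le4}f_j^{(l)}(t)(iy)^l/l!$ satisfy $|\bar\partial\tilde f_j|\le C|y|^4$. The Cauchy–Pompeiu formula, (S1) and (S3) give
$$\Bigl|\int f_jA_j\,d(G_N-H_N)\Bigr|=\frac1\pi\Bigl|\iint A_j\,s_N\,\bar\partial\tilde f_j\Bigr|\le CL^2\int_0^\infty y^3e^{-\kappa Ly}\,dy=O(L^{-2}).$$
Thus $\sup_I|\widetilde F_{G_N}-\widetilde F_{H_N}|=O(L^{-2})$. So (S2) remains true with $\widetilde F_{H_N}$ in place of $\widetilde F_{G_N}$.

*Step 4 (a probability law).* Replace $\widetilde F_{H_N}$ by its increasing rearrangement on $I$, clipped to $[0,1]$, as in [22]. Neither operation increases the $L^1$ distance to a distribution function. For the rearrangement, this holds because the distance is the integral of the measures of symmetric differences of level sets, and rearrangement makes those sets nested.

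The result agrees almost everywhere on $I$ with the distribution function of a law $\widetilde H_N\in\mathcal H$. This law does not depend on $G_N$, and (S2) gives the claim. $\square$

### Theorem 1

Coverage follows from Lemma 2(i). Now let $\mu_{\Sigma_N}\Rightarrow H$, and take any sequence of samples with $\mu_{\Sigma_N}\in\mathcal C_N$. Choose $G_N\in\mathcal C_N$ farthest from $\widetilde H_N$, so that $\widehat{\mathcal B}_N\le W_1(G_N,\widetilde H_N)$. Lemma 2(ii) and Proposition 2, with $\varepsilon$ arbitrary, give
$$\limsup_NL\,\widehat{\mathcal B}_N\le\Gamma(H).\tag{S4}$$
The sequence of samples was arbitrary, so this bound is uniform on the coverage event. $\square$

## S-D. Complex covariances

Fix a test $\phi$ and write $\Psi=\Psi_\phi$. The identity matrix is denoted by $\mathrm{Id}$.

### Spectral invariance

Let $\Sigma$ be complex symmetric with $\operatorname{Re}\Sigma\succ0$. Its eigenvalues have positive real part. Define $(\det\Sigma)^{1/2}$ as the product of their principal square roots. The Gaussian density formula then defines a finite complex measure $P_\Sigma$ on $\mathbb R^{d\times n}$, holomorphic in $\Sigma$.

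Since $\phi$ is invariant, in $\int\phi\,dP_\Sigma$ we may replace the exponential by the Haar average
$$\int\exp\bigl(-\tfrac12\operatorname{tr}(O\Sigma^{-1}O^\top XX^\top)\bigr)\,dO.$$
Each Taylor term of this average is an orthogonally invariant polynomial in $\Sigma^{-1}$. On real symmetric matrices it is therefore a polynomial in the traces of powers, and that identity extends to complex symmetric matrices.

So $\int\phi\,dP_\Sigma$ depends only on the eigenvalues of $\Sigma$. This extends $\Psi$ to a symmetric holomorphic function of $d$ points in the right half-plane.

### Likelihood ratios

Let $\Sigma_0\succ0$ be real, and let $\Delta$ be complex symmetric with $\|\Delta\|_{\rm op}<1$. Let $\ell_\Delta$ be the density of $P_{\Sigma_0^{1/2}(\mathrm{Id}+\Delta)\Sigma_0^{1/2}}$ with respect to $P_{\Sigma_0}$. Because $\operatorname{Re}(\mathrm{Id}+\Delta)^{-1}\succ\frac12\mathrm{Id}$, the map $\Delta\mapsto\ell_\Delta$ is holomorphic into $L^2(P_{\Sigma_0})$. Gaussian integration gives
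$$\mathbb E_{\Sigma_0}\bigl[\ell_\Delta\overline{\ell_{\Delta'}}\bigr]=\det(\mathrm{Id}-\Delta\overline{\Delta'})^{-n/2},\tag{S5}$$
first for real matrices and then by analytic continuation.

### Lemma S1 (a spike spread over several eigenspaces)

Suppose $\Sigma_0$ acts as $t_j$ on mutually orthogonal subspaces $V_j$ of dimensions $d_j$, for $j\le m$. For $\alpha\in\mathbb C^m$ put
$$\|\alpha\|^2=n\sum_j\frac{|\alpha_j|^2}{d_j}.$$
Let $\operatorname{sp}(\alpha)$ be the spectrum of $\Sigma_0$ with one copy of each $t_j$ removed and the $m$ roots of the polynomial
$$\prod_j(\lambda-t_j)\Bigl(1-\sum_j\frac{\alpha_jt_j}{\lambda-t_j}\Bigr)\tag{S6}$$
inserted. Set $\alpha_*=1/(4+4\sqrt\gamma)$ and $D=\lfloor\sqrt n\rfloor$.

*For large $N$ there is a polynomial $f$ on $\mathbb C^m$ such that*

(a) $|f(\alpha)|\le e/(1-\|\alpha\|)$ *whenever* $\|\alpha\|<1$;

(b) $|f(\alpha)-\Psi(\operatorname{sp}(\alpha))|\le2^{-D}$ *whenever* $\|\alpha\|\le\alpha_*$.

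*Proof.* Take independent uniform unit vectors $v_j\in V_j$, and put $w=\sum_j\sqrt{\alpha_j}\,v_j$ and $\Delta=ww^\top$. By the rank-one determinant formula, $\Sigma_0^{1/2}(\mathrm{Id}+\Delta)\Sigma_0^{1/2}$ has spectrum $\operatorname{sp}(\alpha)$. By Cauchy–Schwarz,
$$\|\Delta\|_{\rm op}=\sum_j|\alpha_j|\le\|\alpha\|\sqrt{d/n}.$$

Let $\ell^{(k)}_\Delta$ be the degree-$k$ Taylor term of $\ell_\Delta$. It is a polynomial in $\Delta$, so it is defined for all $\Delta$. Put
$$f_k(\alpha)=\mathbb E_{\Sigma_0}\bigl[\phi\;\mathbb E_w\ell^{(k)}_{ww^\top}\bigr].$$
The symmetry $v_j\mapsto-v_j$ shows that $f_k$ is a homogeneous polynomial of degree $k$ in $\alpha$.

Let $w'$ be an independent copy of $w$, and let $(\cdot)_k$ denote the rising factorial. Comparing coefficients in (S5) and applying Cauchy–Schwarz gives
$$|f_k(\alpha)|^2\le\frac{(n/2)_k}{k!}\,\mathbb E\bigl(w^\top\overline{w'}\bigr)^{2k},\qquad w^\top\overline{w'}=\sum_j|\alpha_j|\langle v_j,v_j'\rangle.$$
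The overlaps $\langle v_j,v_j'\rangle$ are independent and symmetric. Their even moments are at most those of $\mathcal N(0,1/d_j)$. The expectation is therefore at most $(2k-1)!!\,(\|\alpha\|^2/n)^k$. Since $(2k-1)!!\le2^kk!$,
$$|f_k(\alpha)|\le(1+2k/n)^{k/2}\|\alpha\|^k.\tag{S7}$$
For $k\le D$ the prefactor is at most $e$. So $f=\sum_{k\le D}f_k$ satisfies (a).

Now let $\|\alpha\|\le\alpha_*$. Then $\|\Delta\|_{\rm op}\le1/4$ for large $N$, so $\Psi(\operatorname{sp}(\alpha))=\sum_kf_k(\alpha)$. For $k\le n$, (S7) gives $|f_k|\le(\sqrt3/4)^k\le2^{-k}$. For $k>n$, the bounds $(n/2)_k/k!\le4^k$ and $|w^\top\overline{w'}|\le1/4$ give $|f_k|\le2^{-k}$. Summing over $k>D$ proves (b). $\square$

### Lemma S2 (a crude bound near the real axis)

*Let $M\ge M_0(\eta,\gamma,a,b)$, and let $\Lambda^-$ be an $(\eta,M)$-background with $m-1$ grid points removed. If $\lambda_1,\dots,\lambda_m\in\mathbb C$ lie within $(b-a)/M$ of $I$, then for large $N$*
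$$|\Psi(\Lambda^-,\lambda_1,\dots,\lambda_m)|\le e^{CL^4}.$$

*Proof.* Write $\lambda_i=t_{r(i)}(1+\epsilon_i)$, where $t_{r(i)}$ is a reservoir and
$$|\epsilon_i|\le\epsilon:=\frac{2(b-a)}{aM}\le\frac12.$$
Let $\Sigma_0$ have spectrum $(\Lambda^-,t_{r(1)},\dots,t_{r(m)})$. Each reservoir that is used has an eigenspace of dimension $q_r\ge\eta d/M$. In these eigenspaces choose independent Haar frames $(v_i)_{r(i)=r}$, and put $\Delta=\sum_i\epsilon_iv_iv_i^\top$. The perturbed covariance has the required spectrum.

For an independent copy, let $\Xi=(\langle v_i,v_j'\rangle)_{i,j}$ and $\mathsf E=\operatorname{diag}(\epsilon_i)$. The nonzero eigenvalues of $\Delta\overline{\Delta'}$ are those of $\mathsf E\,\Xi\,\overline{\mathsf E}\,\Xi^\top$. Their moduli are at most $1/4$ and sum to at most $\epsilon^2\|\Xi\|_F^2$. By (S5) and Cauchy–Schwarz,
$$|\Psi|^2\le\mathbb E\exp\bigl(n\epsilon^2\|\Xi\|_F^2\bigr).$$

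The matrix $\Xi$ consists of at most $M$ independent blocks $\Xi_r$, each distributed as a corner of a Haar matrix in $SO(q_r)$. We have $\mathbb E\|\Xi_r\|_F\le m/\sqrt{q_r}$. Since $\epsilon^2$ is of order $M^{-2}$, a large $M_0$ ensures $4n\epsilon^2\le c_0q_r$. By (F4), each block then contributes a factor of at most $2e^{c_0m^2/2}$. Finally, $m\le L^2$. $\square$

## S-E. Proof of Theorem 2 (continuation in one eigenvalue)

*Step 1 (moving one eigenvalue).* For $h\in\mathbb C^m$ with $\sum_jh_j=1$, and for $z\in\mathbb C$, put
$$\alpha_j(z,h)=h_j\,\frac{z-t_j}{t_j},\qquad B_h(\lambda)=\sum_jh_j\prod_{i\ne j}(\lambda-t_i).$$
The identity
$$1-\sum_jh_j\frac{z-t_j}{\lambda-t_j}=(\lambda-z)\sum_j\frac{h_j}{\lambda-t_j}$$
shows that the polynomial (S6) equals $(\lambda-z)B_h(\lambda)$. One inserted eigenvalue is $z$, and the others do not depend on $z$. If all $h_j>0$, the others are real and interlace the nodes.

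*Step 2 (choice of $h$).* Fix a nonreal $z_0\in\Omega_{H'}$. Put $g(t)=t^2/|z_0-t|^2$ and
$$h_j^0=\frac{d_jg(t_j)}{\sum_id_ig(t_i)}.$$
By (B2), $h_j^0\ge L^{-3}$ for large $N$. Let $\beta$ be a zero of $B_{h^0}$ and $t_j$ its nearest node. Then
$$\frac{h_j^0}{|\beta-t_j|}\le\sum_{i\ne j}\frac{h_i^0}{|\beta-t_i|}\le2L^3,$$
so $\beta$ is at distance at least $L^{-6}/2$ from every node.

Round the $m-1$ zeros to the grid in (B1). They move by $O(N^{-1/2})$ and stay in distinct gaps between nodes. Let $B$ be the monic polynomial with the rounded zeros, and put
$$h_j=\frac{B(t_j)}{\prod_{i\ne j}(t_j-t_i)}.$$
Lagrange interpolation gives $B=B_h$ and $\sum_jh_j=1$. Moreover $h_j/h_j^0=B(t_j)/B_{h^0}(t_j)=1+O(L^8N^{-1/2})$.

Let $\Lambda^-$ be $\Lambda_N$ without these $m-1$ grid points, and let $\Sigma_0$ have spectrum $(\Lambda^-,t_1,\dots,t_m)$. Lemma S1 applies to $\Sigma_0$ with the dimensions $d_j$; let $f$ be its polynomial. By Step 1,
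$$\operatorname{sp}(\alpha(z,h))=(\Lambda_N,z).$$

*Step 3 (a disc on which $f$ is bounded).* Locally uniformly in $z$,
$$\|\alpha(z,h)\|^2\to A(z):=\frac{\int g(t)^2\,t^{-2}|z-t|^2\,H'(dt)}{\gamma\bigl(\int g\,dH'\bigr)^2},\qquad A(z_0)=\frac1{J_{H'}(z_0)}<1.$$
This is where the region (1) enters the lower bound.

The sublevel sets of $A$ are discs centered at a weighted mean of points of $I$. Choose $\delta\in(0,1/4)$ so that the disc $\mathcal D=\{A<(1-2\delta)^2\}$ contains $z_0$. For large $N$ we have $\|\alpha(z,h)\|\le1-\delta$ on $\mathcal D$. By Lemma S1(a), the polynomial $\Phi_{\mathcal D}(z)=f(\alpha(z,h))$ is bounded by $e/\delta$ there.

*Step 4 (agreement on the real axis).* We claim that
$$|\Psi(\Lambda_N,x)-\Phi_{\mathcal D}(x)|\le e^{-\kappa\sqrt N},\qquad x\in\mathcal D\cap I.\tag{S8}$$
The full Taylor series need not converge at $\alpha(x,h)$, so we propagate Lemma S1(b) along a path.

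Let $t_r$ be a reservoir nearest to $x$, and let $\mathbf e_r$ be the corresponding coordinate vector. Put
$$h^s=(1-s)\mathbf e_r+sh,\qquad\alpha^s=\alpha(x,h^s).$$
The vector $\alpha^s$ is affine in $s$. For large $M_0$,
$$\|\alpha^0\|^2\le\frac nd\cdot\frac{(b-a)^2}{\eta a^2M}\le\frac{\alpha_*^2}4.$$
Let $\mathcal N$ be the complex $\delta'$-neighborhood of $[0,1]$, where $\delta'\le\delta/4$. By convexity, $\|\alpha^s\|\le1-\delta/2$ on $\mathcal N$. Also $\|\alpha^s\|\le\alpha_*$ for $s\in[0,\alpha_*/4]$.

Next we locate the zeros of $B_{h^s}$. Let $s\in\mathcal N$, and pick $s'\in[0,1]$ with $|s-s'|<\delta'$. Let $\lambda$ be at distance $R\ge(b-a)/M$ from $I$. Since $h^{s'}$, $h$ and $\mathbf e_r$ are probability vectors,
$$\Bigl|\sum_j\frac{h_j^{s'}}{\lambda-t_j}\Bigr|\ge\frac R{(R+b-a)^2},\qquad\Bigl|\sum_j\frac{h_j^s-h_j^{s'}}{\lambda-t_j}\Bigr|\le\frac{\delta'(b-a)}{R^2}.$$
For small $\delta'$, independent of $N$ and $x$, the first bound exceeds the second for every such $R$. So all zeros of $B_{h^s}$ lie within $(b-a)/M$ of $I$.

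The function $s\mapsto\Psi(\operatorname{sp}(\alpha^s))$ is a symmetric holomorphic function of the roots of a monic polynomial whose coefficients are holomorphic in $s$. It is therefore holomorphic on $\mathcal N$. By Lemmas S1 and S2, the difference
$$\Psi(\operatorname{sp}(\alpha^s))-f(\alpha^s)$$
is bounded by $e^{CL^4}$ on $\mathcal N$, and by $2^{-D}$ on $[0,\alpha_*/4]$. Since $D$ is of order $\sqrt N$, (F3) at $s=1$ gives (S8).

*Step 5 (gluing).* The discs of Step 3 cover $\Omega_{H'}$. This includes its real points, because $\Omega_{H'}$ is open and a disc with real center that contains $z_0$ also contains $\operatorname{Re}z_0$. Choose finitely many discs $\mathcal D_i$ covering $\overline U$, with polynomials $\Phi_i$.

The centers lie in $I$, so any nonempty intersection $\mathcal D_i\cap\mathcal D_j$ contains a nondegenerate segment of $I$. By (S8) and (F3), $|\Phi_i-\Phi_j|\le e^{-\kappa\sqrt N}$ on each fixed compact subset of that intersection.

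Take smooth functions $\chi_i\ge0$, compactly supported in $\mathcal D_i$, that sum to $1$ near $\overline U$. Put $\widetilde\Phi=\sum_i\chi_i\Phi_i$. On $\overline U\cap\operatorname{supp}\chi_j$,
$$\bar\partial\widetilde\Phi=\sum_i(\Phi_i-\Phi_j)\,\bar\partial\chi_i=O(e^{-\kappa\sqrt N}).$$
Hence the function
$$\Phi(z)=\widetilde\Phi(z)-\frac1\pi\iint_U\frac{\bar\partial\widetilde\Phi(\zeta)}{z-\zeta}\,d^2\zeta$$
is holomorphic on $U$ and differs from $\widetilde\Phi$ by $O(e^{-\kappa\sqrt N})$. Step 3 and (S8) give the two required bounds. $\square$

## S-F. Proofs of Theorem 3 and Corollary 1

### Theorem 3

We construct finitely many priors whose data laws are asymptotically equal and whose spectra are well separated.

*Step 1 (reservoirs and coordinates).* Let $\eta>0$ be small and $M\ge M_0$ large. Divide $I$ into $M$ equal intervals, and let $V$ be the uniform law on their midpoints. Put $H^\circ=(1-\eta)H+\eta V$. On $I$,
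$$J_{H^\circ}\ge\frac{4\gamma\eta a^2M}{(b-a)^2}>1.$$
So $\Omega^\circ=\Omega_{H^\circ}$ is a simply connected domain containing $I$. The function $r^\circ=r_{\Omega^\circ}$ is continuous on $I$ and bounded by $b(1+\sqrt\gamma)$. Since $J_{H^\circ}\ge(1-\eta)J_H$, Lemma 1(iii) gives
$$\liminf_{\eta\downarrow0}\frac\pi2\int r^\circ\,dH\ge\Gamma(H).\tag{S9}$$

Map an annulus $\{1<|\zeta|<e^{\varrho_0}\}$ conformally onto $\Omega^\circ\setminus I$, respecting conjugation. Reflect across the unit circle and write $\zeta=e^{i\vartheta}$. This gives an even, $2\pi$-periodic holomorphic map
$$\xi:\{|\operatorname{Im}\vartheta|<\varrho_0\}\to\Omega^\circ,$$
which we normalize to send $[0,\pi]$ increasingly onto $I$. On $[0,\pi]$, the derivative $\xi'$ vanishes only at the endpoints, where it has simple zeros. We have $u_{\Omega^\circ}(\xi(\vartheta))=|\operatorname{Im}\vartheta|/\varrho_0$, and therefore
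$$r^\circ(\xi(\vartheta))=\varrho_0\,\xi'(\vartheta),\qquad0\le\vartheta\le\pi.\tag{S10}$$
Set
$$\varrho_1=(1-\eta/2)\varrho_0,\qquad U=\xi(\{|\operatorname{Im}\vartheta|<\varrho_1\}),\qquad k=\Bigl\lceil\frac{L}{(1-\eta)\varrho_0}\Bigr\rceil.$$
Then $I\subset U$, $\overline U\subset\Omega^\circ$, and $e^{-\varrho_1k}=o(1/N)$.

*Step 2 (alternating spectra).* Let $K$ be a large integer. Choose $K$ distinct points of $(0,\pi)$ whose images under $\xi$ have empirical law close to $H$, and surround them by disjoint arcs.

Choose strictly positive even trigonometric polynomials $P_1,\dots,P_K$ with $\int_0^\pi P_l\,d\vartheta/\pi=1/K$, such that at most a fraction $\eta$ of the mass of $P_l$ lies outside the $l$th arc. Symmetrized Fejér kernels plus a small constant will do. Put $P=\sum_lP_l$, and let $G$ be the image under $\xi$ of the measure $P\,d\vartheta/\pi$ on $[0,\pi]$.

For every large $K$, we can make $G$ close enough to $H$ that
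$$W_1(G,H)\le\eta,\qquad\int r^\circ\,dG\ge\int r^\circ\,dH-\eta,\qquad\overline U\subset\Omega_{H'},$$
where $H'=(1-\eta)G+\eta V$. The last condition uses Lemma 1(i). None of these choices depends on $N$.

For $\sigma\in\{\pm1\}^K$ put $Q_\sigma=(1-\eta)\sum_l\sigma_lP_l$. Then
$$|Q_\sigma|\le(1-\eta)P,\qquad\int_0^\pi(P-|Q_\sigma|)\,\frac{d\vartheta}\pi\le3\eta.\tag{S11}$$
With $\vartheta_j=j\pi/k$, define
$$G_\sigma=\frac1{2k}\sum_{j=0}^{2k-1}\bigl(P(\vartheta_j)+(-1)^jQ_\sigma(\vartheta_j)\bigr)\,\delta_{\xi(\vartheta_j)}.$$
For large $N$ this is a probability law on $k+1$ nodes. Each node has mass at least $\kappa/k$, and the gaps are at least $\kappa/k^2$. Also $G_\sigma\Rightarrow G$.

Let $\Phi$ be bounded and holomorphic on $U$. Then $\int\Phi\,d(G_\sigma-G_{\sigma'})$ is the sum of the Fourier coefficients of $(Q_\sigma-Q_{\sigma'})\cdot(\Phi\circ\xi)$ at the odd multiples of $k$. Shifting the contour within the strip gives
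$$\Bigl|\int\Phi\,d(G_\sigma-G_{\sigma'})\Bigr|\le Ce^{-\varrho_1k}\sup_U|\Phi|.\tag{S12}$$

To compute distances, put $q_j=(Q_\sigma-Q_{\sigma'})(\vartheta_j)$. Between the nodes $\xi(\vartheta_j)$ and $\xi(\vartheta_{j+1})$, for $0\le j<k$,
$$2k\,(F_{G_\sigma}-F_{G_{\sigma'}})=q_0+2\sum_{i=1}^j(-1)^iq_i=(-1)^jq_j+\sum_{i=0}^{j-1}(-1)^i(q_i-q_{i+1}).$$
The last sum is $O(1/k)$, as one sees by pairing consecutive terms. With (S10), it follows that
$$L\,W_1(G_\sigma,G_{\sigma'})\to\frac{1-\eta}2\int_0^\pi|Q_\sigma-Q_{\sigma'}|\;r^\circ(\xi(\vartheta))\,d\vartheta.\tag{S13}$$

*Step 3 (the priors are indistinguishable).* Under the prior $\Pi_\sigma$, the eigenvectors of $\Sigma$ are Haar distributed. Its eigenvalues consist of:

- the grid in (B1);
- $\lceil\eta d/M\rceil$ copies of the node nearest to each of the $M$ midpoints;
- independent draws from $G_\sigma$ in all remaining positions.

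Let $\overline P_\sigma$ be the resulting law of $X$. It is orthogonally invariant, so total variation distances between these laws can be computed with tests as defined in Section 4.1.

Pass from $\Pi_\sigma$ to $\Pi_{\sigma'}$ by changing the law of one draw at a time. At each step, condition on the list $\Lambda$ of the other $d-1$ eigenvalues. By Hoeffding's inequality, all node multiplicities are within $N^{2/3}$ of their means, except with probability $o(1/N)$. On this event $\Lambda$ is an $(\eta,M)$-background. Its empirical law tends to $H'$, uniformly over the event and over the steps.

Theorem 2 holds for every sequence of such backgrounds with the same constants, so it applies uniformly. Together with (S12), it shows that one step changes the expectation of any test by at most
$$Ce^{-\varrho_1k}+2e^{-\kappa\sqrt N}+o(1/N)=o(1/N).$$
There are at most $d$ steps. Hence
$$\max_{\sigma,\sigma'}\|\overline P_\sigma-\overline P_{\sigma'}\|_{\rm TV}\to0.\tag{S14}$$

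*Step 4 (the error of any estimator).* Let $V_N$ be the uniform law on the $M$ reservoir nodes, and put $H_\sigma=(1-\eta)G_\sigma+\eta V_N$. Under $\Pi_\sigma$, with probability tending to one,
$$W_1(\mu_\Sigma,H_\sigma)=O(LN^{-1/3}).$$
If $\eta$ is small, this also gives $W_1(\mu_\Sigma,H)\le\varepsilon$.

By (S9), (S11) and (S13), we can fix $\eta$ so small, independently of $K$, that for large $N$ and every $\sigma$,
$$\tfrac12L\,W_1(H_\sigma,H_{-\sigma})\ge\Gamma(H)-\varepsilon/2.$$
Take $\sigma$ uniform on $\{\pm1\}^K$. For a fixed law $\widehat H$, put $Y(\sigma)=L\,W_1(\widehat H,H_\sigma)$. The triangle inequality, applied to $\sigma$ and $-\sigma$, gives $\mathbb EY\ge\Gamma(H)-\varepsilon/2$.

By (S13), flipping one sign changes $Y$ by at most $C/K$ for large $N$, with $C$ depending only on $b$ and $\gamma$. The Efron–Stein and Chebyshev inequalities give, uniformly in $\widehat H$,
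$$\mathbb P\bigl(Y\le\Gamma(H)-3\varepsilon/4\bigr)\le\frac C{K\varepsilon^2}.$$

By (S14), the joint law of $\sigma$ and the data is within $o(1)$ in total variation of a product law. The same bound therefore holds, up to $o(1)$, when $\widehat H$ is any estimator.

Thus the prior probability of the event $\{L\,W_1(\widehat H,\mu_\Sigma)\le\Gamma(H)-\varepsilon\}$ is at most $C/(K\varepsilon^2)+o(1)$. The prior gives mass $1-o(1)$ to $\{W_1(\mu_\Sigma,H)\le\varepsilon\}$, so the same bound holds for the infimum in the theorem. Let $N\to\infty$ and then $K\to\infty$. $\square$

### Corollary 1

The lower bounds follow from Theorem 3.

For the upper bounds, use $\widehat H_N$. By Lemma 2(i), failure of coverage contributes at most $(b-a)/N$ to its risk. The class $\mathcal H$ is weakly compact, so any sequence of nearly worst covariances has a subsequence whose spectral laws converge. Applying (S4) along that subsequence gives the global bound.

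For the local bound, suppose the upper limits exceeded $\Gamma(H)$ by a fixed amount for all $\varepsilon$. A diagonal choice would give covariances with $\mu_{\Sigma_N}\Rightarrow H$ along a subsequence that violate (S4). $\square$
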